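\documentclass[a4paper,12pt]{article}
\usepackage{amsthm,amsmath,amssymb}
\usepackage{enumerate}
\usepackage[round]{natbib}
\usepackage[margin=1.1in]{geometry}

\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newcommand{\R}{\mathbb R}
\newcommand{\cA}{\mathcal A}
\newcommand{\cE}{\mathcal E}
\newcommand{\cG}{\mathcal G}
\newcommand{\cO}{\mathcal O}
\newcommand{\cT}{\mathcal T}
\newcommand{\cV}{\mathcal V}
\newcommand{\pto}{\stackrel{p}{\to}}
\DeclareMathOperator{\pen}{pen}

\title{On the exact errors of Bayes and maximum likelihood estimators in robust regression with many Gaussian predictors}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper compares posterior means and posterior modes in regression with $p$ standard normal predictors, $n$ observations and a known error density. For the density proportional to $e^{-|t|^\alpha}$, $0<\alpha<1/2$, a scale mixture of normals with infinite Fisher information, we find the exact errors when $p\to\infty$ and $p/n\to0$. The flat-prior posterior mean attains a lower bound valid for all equivariant estimators. The squared error of maximum likelihood exceeds this bound by the factor
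\[
(2-H)\Bigl(\frac{(2-H)^2}{4(1-H)}\Bigr)^{(1-H)/H}>1,\qquad H=\alpha+\tfrac12 .
\]
We then treat the model of Nevo and Ritov, where $p/n\to\kappa\in(0,1)$ and the coefficients are drawn from a mixture of two normals, about $\phi$ of them being large. We take known hyperparameters with $\phi=o(n)$ and $\phi=n^{1-o(1)}$, and errors that are as above or have a concave Lipschitz log density. We find the exact Bayes risk, which tends to zero throughout this range. The posterior mode is consistent if and only if $\phi=o(n/\log n)$.
\end{abstract}

\section{Introduction}
A regression model with non-normal errors can be fitted by maximizing the likelihood or by averaging over it. For a regular error density and a fixed number of predictors $p$, the two methods agree as the sample size $n$ grows. When $p/n\to\kappa\in(0,1)$, the Euclidean error of an M-estimator no longer vanishes \citep{elkaroui}. \citet{nevo} showed that a Bayes estimator can still be consistent. Their prior is a mixture of two normals with $\phi=o(n/\log n)$ large coefficients. Their proof shows that the maximum \emph{a posteriori} (MAP) estimator is consistent, and then that the Bayes estimator is close to it. It assumes a smooth log-concave error density, whereas their sampler is designed for scale mixtures of normals, among them the exponential power family \citep{west}.

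We ask how far this result can be improved, and how far the mode can stand in for the Bayes estimator. Throughout, the predictors are standard normal and the error density is known.

Our main example is the exponential power density with $\alpha<1/2$, which has a cusp at zero. For a single location parameter this is a classical non-regular problem. The maximum likelihood and Bayes estimators converge at the same rate, to different functionals of a fractional Brownian motion with Hurst index $H=\alpha+1/2$ \citep{rao,ih}. Their limiting variances have been compared by simulation \citep{novikov,dachian}. To our knowledge, the ratio is known in closed form only in the regular case $H=1$ and in the change-point case $H=1/2$, where it is $26/(16\zeta(3))$ \citep{rubin}. We show that when $p\to\infty$ and $p/n\to0$, the ratio has an elementary formula for every $\alpha\in(0,1/2)$.

The same constants govern the prior of \citet{nevo}, with $\phi$ in place of $p$. Here we assume that the coefficients are drawn from the prior, that its hyperparameters are known, and that $\phi=o(n)$ and $\phi=n^{1-o(1)}$. Besides cusps, we allow any concave Lipschitz log density, which covers the errors in their theorem and in their example. We obtain a lower bound for all estimators, and the posterior mean attains it. The condition $\phi=o(n/\log n)$ is not needed for the mean, but it is necessary and sufficient for consistency of the mode.

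Earlier exact results mostly concern a fixed ratio $p/n$. They cover convex M-estimators \citep{elkaroui,bean,thrampoulidis} and the Bayes risk under a fixed product prior \citep{barbier}. Our Bayes constant is what a formal limit $p/n\to0$ in the last of these suggests. For non-convex losses, \citet{vilucchio} prove a replica symmetric formula under a stability condition; see also \citet{liu}. Our constant for maximum likelihood is of a different kind. It comes from a spherical spin glass with full replica symmetry breaking, a phenomenon known in physics for rough Gaussian landscapes \citep{fyodorov}. We use the formula of \citet{crisanti}, proved by \citet{talagrand} and \citet{chen}, and our ground state calculation follows \citet[Proposition 2]{chensen}. We pass from the likelihood to the spin glass by Lindeberg's method, as in \citet{chatterjee}. A similar passage for sparse graphs is due to \citet{dembo}.

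Section \ref{Sec:M} gives the assumptions and the result for a flat prior. Section \ref{Sec:Bayes} treats the mixture prior. Section \ref{Sec:Ex} evaluates the constants, and Section \ref{Sec:Disc} discusses what remains open. All proofs are collected in Section \ref{Sec:Proofs}.

\section{The price of maximizing when $p\to\infty$ and $p/n\to0$}
\label{Sec:M}
We write $\|\cdot\|$ for the Euclidean norm and $Z$ for a standard normal variable. The model is
\[
Y=X\beta^0+\epsilon ,
\]
under the following assumptions.
\begin{enumerate}
\item[(M1)] The $n$ rows $X_i^T$ of $X$ are i.i.d.\ $N(0,I_p)$ and independent of $\epsilon$.
\item[(M2)] The $\epsilon_i$ are i.i.d.\ with a known density $f=e^{-\rho}$, not depending on $n$, and either
\begin{enumerate}
\item[(a)] $\rho(t)=|t|^\alpha+\text{const}$ with $0<\alpha<1/2$, or
\item[(b)] $\rho$ is convex and Lipschitz.
\end{enumerate}
\end{enumerate}
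In case (a) put
\[
H=\alpha+\tfrac12,\qquad K=f(0)\,E|Z|^{2H}\int_\R(|y-1|^\alpha-|y|^\alpha)^2dy .
\]
In case (b) put $\alpha=H=1$, and let $K=E\rho'(\epsilon_1)^2$ be the Fisher information. The scale of the error for $d$ unknown coefficients is
\[
r_d=\Bigl(\frac{d}{Kn}\Bigr)^{1/(2H)},
\]
and the two constants of the paper are
\[
B_H=\frac12\Bigl(\frac2H\Bigr)^{1/H},\qquad
R_H=(2-H)\Bigl(\frac{(2-H)^2}{4(1-H)}\Bigr)^{(1-H)/H},\quad R_1=1 .
\]
Since $(2-H)^2-4(1-H)=H^2$, we have $R_H>1$ whenever $H<1$.

Let $\hat\beta^{ML}$ be any global minimizer of $\sum_i\rho(Y_i-X_i^T\beta)$. Let $\hat\beta^{P}$ be the posterior mean under the flat prior, that is, the Pitman estimator. An estimator is \emph{equivariant} if replacing $Y$ by $Y+Xb$ adds $b$ to it, as is the case for unpenalized M-estimators.

\begin{theorem}
\label{thm:flat}
Assume (M1)--(M2), $p\to\infty$ and $p/n\to0$. For any $\beta^0$, any equivariant estimator $\hat\beta$ and any $\eta>0$,
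\[
P\bigl(\|\hat\beta-\beta^0\|^2\le(B_H-\eta)r_p^2\bigr)\to0 .
\]
Moreover,
\[
\frac{\|\hat\beta^{P}-\beta^0\|^2}{r_p^2}\pto B_H,\qquad
\frac{\|\hat\beta^{ML}-\beta^0\|^2}{r_p^2}\pto R_HB_H .
\]
\end{theorem}

In case (b) both squared errors have the familiar value $p/(Kn)$. In case (a) both are of the smaller order $(p/n)^{1/H}$, and maximum likelihood is inefficient. This loss is unrelated to shrinkage, since the better estimator is equivariant too. No further relation between $p$ and $n$ is required.

\section{The Bayesian model}
\label{Sec:Bayes}
We now let $p$ be proportional to $n$, and take the prior of \citet{nevo} with known hyperparameters.
\begin{enumerate}
\item[(P1)] $p/n\to\kappa\in(0,1)$. The coordinates of $\beta^0$ are i.i.d., independent of $(X,\epsilon)$, with distribution
\[
\frac\phi p\,N(0,\phi^{-1})+\Bigl(1-\frac\phi p\Bigr)N(0,n^{-\xi}),\qquad \xi>1\text{ fixed}.
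\]
\item[(P2)] $\phi=o(n)$ and $\log(n/\phi)=o(\log n)$.
\end{enumerate}
Assumption (P2) describes a range on both sides of $n/\log n$. It allows $\phi=n/\log^kn$ for any $k>0$, and it allows $\phi/n$ to vanish arbitrarily slowly. Probabilities now refer to the joint distribution of $(\beta^0,X,\epsilon)$. Let $\hat\beta^*=E(\beta^0|X,Y)$.

\begin{theorem}
\label{thm:bayes}
Assume (M1)--(M2) and (P1)--(P2). For any estimator $\hat\beta$ and any $\eta>0$,
\[
P\bigl(\|\hat\beta-\beta^0\|^2\le(B_H-\eta)r_\phi^2\bigr)\to0 .
\]
The bound is attained: $\|\hat\beta^*-\beta^0\|^2/r_\phi^2\pto B_H$ and $E\|\hat\beta^*-\beta^0\|^2/r_\phi^2\to B_H$.
\end{theorem}

Thus the posterior mean does as well as the best equivariant estimator with $\phi$ predictors, although it is not told which coefficients are large. Next, let $\hat\beta^{MAP}$ be any global maximizer of the posterior density of $\beta$.

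\begin{theorem}
\label{thm:map}
Assume (M1)--(M2) and (P1)--(P2). Then $\|\hat\beta^{MAP}-\beta^0\|\pto0$ if and only if $\phi=o(n/\log n)$. More precisely:
\begin{enumerate}[(i)]
\item If $\phi(\log n)^{3H}/n\to0$, then $\|\hat\beta^{MAP}-\beta^0\|^2/r_\phi^2\pto R_HB_H$.
\item If $\phi(\log n)^{3H}/n\to\infty$ and $\phi=o(n/\log n)$, there are $c,C>0$ such that, with probability tending to one,
\[
c\le \|\hat\beta^{MAP}-\beta^0\|^2\Bigl(\frac{n}{\phi\log n}\Bigr)^{3/(3H-1)}\le C .
\]
In particular, $\|\hat\beta^{MAP}-\beta^0\|/r_\phi\pto\infty$.
\item If $\liminf\phi\log n/n>0$, then $P(\|\hat\beta^{MAP}-\beta^0\|\ge c)\to1$ for some $c>0$.
\end{enumerate}
\end{theorem}

Parts (ii) and (iii) have a simple source. Moving the smallest fraction $\tau$ of the large coefficients to zero raises the log prior by order $\tau\phi\log n$. It lowers the log likelihood only by order $n\tau^{3H}$.

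\section{Examples}
\label{Sec:Ex}
For Laplace errors with unit scale, $H=K=1$ and the Bayes risk is asymptotic to $\phi/n$. The mode matches it when $\phi=o(n/\log^{3/2}n)$. Now take $\phi=n/(3\log n)$ and $\xi=3/2$, the orders around which \citet{nevo} center the hyperpriors of their simulation. Under (P1), the posterior mean has risk asymptotic to $1/(3\log n)$, no estimator does better, and the mode is inconsistent.

Table \ref{Tab} gives the constants for cusps. For $\alpha=1/4$, the squared errors in Theorem \ref{thm:flat} are of order $(p/n)^{4/3}$, and their ratio tends to $(5/4)^{5/3}\approx1.45$.

\begin{table}[ht]
\centering
\caption{The constants for the density proportional to $e^{-|t|^\alpha}$. The outer columns are limits of the formulas.}
\label{Tab}
\begin{tabular}{ccccccc}
\hline
$\alpha$ & $\downarrow0$ & 0.1 & 0.2 & 0.3 & 0.4 & $\uparrow1/2$\\
\hline
$B_H$ & 8 & 3.72 & 2.24 & 1.57 & 1.21 & 1\\
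$R_H$ & $27/16$ & 1.60 & 1.51 & 1.39 & 1.24 & 1\\
\hline
\end{tabular}
\end{table}

\section{Discussion}
\label{Sec:Disc}
Under our assumptions, consistency of the Bayes estimator can be sharpened to the error $B_Hr_\phi^2$ and no further. An argument through the mode meets two separate limits. The narrow prior component makes the mode inconsistent once $\phi$ is of order $n/\log n$. A cusp in the error density costs the factor $R_H$ even under a flat prior.

The proofs use rotation invariance of the design and a known error density. They do not cover hyperpriors, and they say nothing about the time needed to compute either estimator. For cusps, they also leave open the efficiency of maximum likelihood at fixed $p$ and at a fixed positive ratio $p/n$.

\section{Proofs}
\label{Sec:Proofs}
The letters $c,C$ denote positive constants that may change from line to line. They may depend on the model constants and on quantities declared fixed, but not on $n$. Put
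\[
w_i(u)=\rho(\epsilon_i)-\rho(\epsilon_i-X_i^Tu),\qquad L(u)=\sum_{i=1}^nw_i(u),\qquad \bar L=L-EL .
\]
Then $L(u)$ is the log likelihood ratio of $\beta^0+u$ to $\beta^0$. By rotation invariance, $Ew_i(u)=-\mu(\|u\|)$ for a function $\mu$ that does not depend on $p$. In both cases of (M2),
\begin{equation}
\label{eq:rho}
|\rho(s)-\rho(t)|\le C|s-t|^\alpha,\qquad \rho(t)\ge c|t|^\alpha-C .
\end{equation}
Since $Ee^{\rho(\epsilon_1)/2}<\infty$, we also have $P(\sum_i\rho(\epsilon_i)>Cn)\le e^{-n}$.

\subsection{Lemmas \ref{lem:incr} and \ref{lem:loc}: Bounds on the likelihood}
\begin{lemma}
\label{lem:incr}
\begin{enumerate}[(a)]
\item For fixed $\lambda\ge0$, $k\in\{2,3\}$ and $u$ in a fixed ball, $E|w_1(u)|^ke^{\lambda|w_1(u)|}\le C\|u\|^{2H+(k-2)\alpha}$.
\item As $s\to0$, uniformly in $\|u\|,\|v\|\le s$,
\[
E(w_1(u)-w_1(v))^2=K\|u-v\|^{2H}+o(s^{2H}).
\]
Also $\mu(s)\sim Ks^{2H}/2$ as $s\to0$, and $cs^{2H}\le\mu(s)\le Cs^{2H}$ on any fixed bounded interval.
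\item Let $\mathcal B$ be a ball with center $v$ and radius $s$ in an affine subspace of dimension $m\ge1$, and let $x\ge m$. With probability at least $1-e^{-x}$,
\[
\sup_{u\in\mathcal B}|\bar L(u)-\bar L(v)|\le C\bigl(\sqrt{nx}\,s^H+xs^\alpha\bigr).
\]
\end{enumerate}
\end{lemma}
\begin{proof}
Let $a=X_1^Tu$, $b=X_1^Tv$ and $D=w_1(u)-w_1(v)$. Then $E(D^2|X_1)=|a-b|^{2H}I(a,b)$, where $I(a,b)$ equals
\[
\int(|y-1|^\alpha-|y|^\alpha)^2f(b+(a-b)y)\,dy
\quad\text{or}\quad
E\Bigl(\int_0^1\rho'(\epsilon_1-b-(a-b)y)\,dy\Bigr)^2
\]
in the two cases of (M2). The function $I$ is bounded and tends to $K/E|Z|^{2H}$ as $(a,b)\to0$. In the first case this is dominated convergence. In the second, $\rho'$ and $f$ are bounded and translation is continuous in $L^2_{loc}$. This gives the first claim of (b).

Combining $|D|\le C|a-b|^\alpha$ with the bound on $E(D^2|X_1)$ gives (a). Since $Ee^{w_1(u)}=1$, Taylor's formula and (a) give $\mu(\|u\|)=Ew_1(u)^2/2+O(\|u\|^{2H+\alpha})$. Also, $\mu$ is continuous, and it is positive away from zero because it is an average of Kullback--Leibler divergences. This completes (b).

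The same two bounds give $E|D|^k\le k!\,C^k\delta^{2H+(k-2)\alpha}$ for all $k\ge2$, where $\delta=\|u-v\|$. By Bernstein's inequality,
\[
P\bigl(|\bar L(u)-\bar L(v)|>C(\sqrt{nz}\,\delta^H+z\delta^\alpha)\bigr)\le2e^{-z},\qquad z>0 .
\]
For $j\ge1$ take a $2^{-j}s$-net of $\mathcal B$ with at most $(3\cdot2^j)^m$ points. Link each point to a nearest point of the preceding net, starting from $\{v\}$. Apply the last display to the links at level $j$ with $z=Cjx$. Summing over $j$ proves (c), since $\bar L$ is continuous.
\end{proof}

\begin{lemma}
\label{lem:loc}
Let $g(s)=\min(s^{2H},s^\alpha)$. Let $\mathcal U$ be a linear subspace of dimension $m\ge1$, and let $m\le x\le cn$. With probability at least $1-Ce^{-x}$,
\[
L(u)\le Cx-cn\,g(\|u\|)\qquad\text{for all }u\in\mathcal U .
\]
\end{lemma}
\begin{proof}
First consider $\|u\|\le s_0$ for a fixed $s_0\ge1$. For each $s=2^{-j}s_0$ with $ns^{2H}\ge x$, apply Lemma \ref{lem:incr}(c) with $v=0$ and with $x+\varepsilon ns^{2H}$ in place of $x$. On the shell $s/2\le\|u\|\le s$ this gives
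\[
L(u)\le Cx/\sqrt\varepsilon+(C\sqrt\varepsilon-c)ns^{2H},
\]
which suffices for a small fixed $\varepsilon$. For the first $s$ with $ns^{2H}<x$, the same lemma gives $L\le Cx$ on the whole ball. The exceptional probabilities sum to at most $Ce^{-x}$.

For large $u$, let $Q(u)=\sum_i|X_i^Tu|^\alpha$. On the event $\sum_i\rho(\epsilon_i)\le Cn$, \eqref{eq:rho} gives
\[
-CQ(u)\le L(u)\le Cn-cQ(u).
\]
The case $s_0=1$ shows that $L\le-cn$ on the unit sphere of $\mathcal U$, provided $x/n$ is small enough. By homogeneity, $Q(u)\ge cn\|u\|^\alpha$ on $\mathcal U$. Hence $L(u)\le-cn\|u\|^\alpha$ for $\|u\|\ge s_1$, a constant. Now use the first part with $s_0=s_1$.
\end{proof}

\subsection{Lemma \ref{lem:gauss}: The Gaussian model}
The function $\nu(q)=2^{H-1}\{1-(1-q)^H\}$ has a power series with nonnegative coefficients. Let $W$ be a centered Gaussian process on the unit sphere of $\R^m$ with covariance $\nu(\sigma^T\sigma')$. Then $E(W(\sigma)-W(\sigma'))^2=\|\sigma-\sigma'\|^{2H}$. With $d\sigma$ the uniform probability measure, put
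\[
F_m(b)=\frac1mE\log\int e^{b\sqrt m\,W(\sigma)}d\sigma .
\]
We use the following theorem of \citet{talagrand} and \citet{chen}; see also \citet[Theorem 1.1]{huang}. If $\nu$ is replaced by a polynomial with nonnegative coefficients and no constant term, then
\begin{equation}
\label{eq:CS}
\lim_{m\to\infty}F_m(b)=\inf_x\mathcal P_b(x),\qquad
\mathcal P_b(x)=\frac12\int_0^1\Bigl\{b^2\nu'(q)x(q)+\frac1{y(q)}-\frac1{1-q}\Bigr\}dq .
\end{equation}
Here $y(q)=\int_q^1x$, and $x$ ranges over the nondecreasing right-continuous functions from $[0,1]$ to $[0,1]$ that equal $1$ near $q=1$.

\begin{lemma}
\label{lem:gauss}
$F_m$ converges locally uniformly to a continuous function $F$, and
\begin{enumerate}[(a)]
\item $F(b)\le b^2/4+(1-\log2)/2$, with equality at $b^2=2/H$;
\item $F(b)/b\to\cE:=(R_HB_H)^{H/2}$ as $b\to\infty$.
\end{enumerate}
\end{lemma}
\begin{proof}
Let $\nu_k$ consist of the first $k$ terms of the series of $\nu$. The remaining terms correspond to an independent centered Gaussian process. By Jensen's inequality in both directions, removing it changes $F_m(b)$ by at most $b^2\{\nu(1)-\nu_k(1)\}/2$. The same bound holds for the change in $\mathcal P_b(x)$. Hence \eqref{eq:CS} holds for $\nu$. The convergence is locally uniform because each $F_m$ is convex on $\R$.

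For a candidate $x_*$, with integral $y_*$, put $G(q)=b^2\nu'(q)-\int_0^qy_*^{-2}$. Convexity of $1/y$ and Fubini's theorem give
\[
2\{\mathcal P_b(x)-\mathcal P_b(x_*)\}\ge\int_0^1G\,(x-x_*) .
\]
So $x_*$ is a minimizer if $x_*=0$ where $G>0$ and $x_*=1$ where $G<0$. With $v=2-2q$ we have $\nu'=Hv^{H-1}$ and $\nu''=2H(1-H)v^{H-2}$.

(a) For $x_*=\mathbf 1\{q\ge1/2\}$, $\mathcal P_b(x_*)$ is the stated bound. Let $b^2=2/H$. For $q\le1/2$ we have $v\ge1$, and $G=2(v^{H-1}+v-2)\ge2(v^{-1}+v-2)\ge0$. For $q\ge1/2$ we have $G=2(v^{H-1}-v^{-1})\le0$. Thus $x_*$ is a minimizer.

(b) If $H=1$, then $W$ is linear and $F(b)=\max_{|q|<1}\{bq+\frac12\log(1-q^2)\}$, so $F(b)/b\to1$. Let $H<1$. The point $q_0=1/(2-H)$ solves $\nu'(q_0)=q_0\nu''(q_0)$. Put
\[
y_*(q)=\min\bigl\{1-q,\ b^{-1}\nu''(\max(q,q_0))^{-1/2}\bigr\}.
\]
This function is concave, since $(\nu'')^{-1/2}$ is a multiple of $(1-q)^{1-H/2}$. For large $b$ it is constant on $[0,q_0]$, and it equals $1-q$ exactly on an interval $[q_1,1]$, where $(1-q_1)^H$ is a constant times $b^{-2}$. So $x_*=-y_*'$ is allowed in \eqref{eq:CS}. It equals $0$ on $[0,q_0)$ and $1$ on $[q_1,1]$.

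On $[0,q_0]$, $G(q)=b^2\{\nu'(q)-q\nu''(q_0)\}\ge0$, because the convex function $\nu'$ lies above its tangent at $q_0$. On $[q_0,q_1]$, $G=0$. On $[q_1,1)$, $G'=b^2\nu''-(1-q)^{-2}\le0$. Thus $x_*$ is a minimizer, and integration by parts gives
\[
2F(b)=b^2\nu'(q_0)y_*(q_0)+b^2\int_{q_0}^1\nu''y_*+\int_0^{q_1}\frac1{y_*}+\log(1-q_1).
\]
The last term is $O(\log b)$. By monotone convergence,
\[
\frac{F(b)}b\to q_0\sqrt{\nu''(q_0)}+\int_{q_0}^1\sqrt{\nu''}
=\frac{2-H}{\sqrt{2H(1-H)}}\Bigl(\frac{2(1-H)}{2-H}\Bigr)^{H/2}.
\]
Raising the right side to the power $2/H$ gives $R_HB_H$.
\end{proof}

\subsection{Lemmas \ref{lem:sphere} and \ref{lem:int}: The likelihood on spheres}
Let $d\to\infty$, $d/n\to0$ and $r=r_d$, so that $Knr^{2H}=d$. Fix a sequence $\omega_n\to0$. Call a nonrandom affine subspace $\cA\subset\R^p$ \emph{admissible} if its dimension $m$ satisfies $|m-d|\le\omega_nd$. Let $u_0$ be its point nearest to the origin, and write its points as
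\[
u=u_0+ra\sigma,\qquad a\ge0,\quad\|\sigma\|=1,\qquad t=\|u\|/r=(a^2+\|u_0\|^2/r^2)^{1/2}.
\]
Thus $a\le t$, with equality if $0\in\cA$.

A statement holds \emph{with overwhelming probability} if it fails with probability at most $e^{-cd}$ for all large $n$, uniformly over admissible $\cA$. Such a statement holds simultaneously for any $e^{o(d)}$ admissible subspaces, with a smaller $c$.

\begin{lemma}
\label{lem:sphere}
Fix $M\ge1$ and $\eta>0$. With overwhelming probability, for all $a$ such that $t\le M$,
\begin{align*}
\Bigl|\frac1d\log\int e^{L(u_0+ra\sigma)}d\sigma-F(a^H)+\frac{t^{2H}}2\Bigr|&\le\eta,\\
\Bigl|\frac1d\max_\sigma L(u_0+ra\sigma)-\cE a^H+\frac{t^{2H}}2\Bigr|&\le\eta .
\end{align*}
\end{lemma}
\begin{proof}
On each of these spheres $EL$ is constant, equal to $-n\mu(rt)=-dt^{2H}/2+o(d)$. Fix $\lambda>0$, and for one value of $a$ put $\Phi=\log\int e^{\lambda L(u_0+ra\sigma)}d\sigma$. All estimates below are uniform in $\cA$ and $a$.

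\emph{The mean.} Let $W_i$ be independent copies of $W$, and put
\[
\tilde w_i(u_0+ra\sigma)=\sqrt K(ra)^HW_i(\sigma)-\mu(rt).
\]
Replace $w_i$ by $\tilde w_i$, one index at a time. At step $i$, let $\langle\cdot\rangle$ denote the average over the sphere with weight proportional to the exponential of $\lambda$ times the sum of the other $n-1$ terms. This weight is independent of $w_i$ and $\tilde w_i$. The step changes $E\Phi$ by $E\log\langle e^{\lambda\tilde w_i}\rangle-E\log\langle e^{\lambda w_i}\rangle$.

For a continuous $h$ and $0\le z\le1$, the third derivative of $\log\langle e^{zh}\rangle$ is a third central moment. Its absolute value is at most
\[
8\frac{\langle|h|^3e^{zh}\rangle}{\langle e^{zh}\rangle}\le8\langle|h|^3e^{|h|}\rangle\langle e^{|h|}\rangle\le8\langle|h|^3e^{2|h|}\rangle ,
\]
by Jensen's inequality and because increasing functions of $|h|$ are positively correlated. Hence, with $u,u'$ drawn independently from $\langle\cdot\rangle$,
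\[
\log\langle e^h\rangle=\langle h\rangle+\tfrac14\langle(h(u)-h(u'))^2\rangle+O(\langle|h|^3e^{2|h|}\rangle).
\]
Take expectations for $h=\lambda w_i$ and for $h=\lambda\tilde w_i$. The first terms agree. By Lemma \ref{lem:incr}, the second terms differ by $o(r^{2H})$. The remainders are $O(r^{2H+\alpha})$ and $O(r^{3H})$. The total change is therefore $o(nr^{2H})=o(d)$. Since $\sum_i\tilde w_i$ is distributed as $\sqrt d\,a^HW-n\mu(rt)$, Lemma \ref{lem:gauss} gives
\begin{equation}
\label{eq:mean}
E\Phi/d=F(\lambda a^H)-\lambda t^{2H}/2+o(1).
\end{equation}

\emph{Concentration.} Now let $\langle\cdot\rangle$ have weight $\exp(\lambda\sum_{j\ne i}w_j)$, and put $U_i=\log\langle e^{\lambda w_i}\rangle$. Let $E_i$ be the expectation given the first $i$ observations. As $\Phi-U_i$ does not involve observation $i$, the martingale differences of $\Phi$ are $\Delta_i=E_iU_i-E_{i-1}U_i$. We have $e^{|U_i|}\le\langle e^{\lambda|w_i|}\rangle$. For $|z|\le1$, Jensen's inequality and Lemma \ref{lem:incr}(a) give
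\begin{align*}
\log E_{i-1}e^{z\Delta_i}&\le E_{i-1}(e^{zU_i}-1-zU_i)\le z^2E_{i-1}(e^{|U_i|}-1)^2\\
&\le z^2\sup_{\|u\|\le Mr}E(e^{\lambda|w_i(u)|}-1)^2\le Cz^2d/n .
\end{align*}
Thus $Ee^{z(\Phi-E\Phi)}\le e^{Cz^2d}$, and $|\Phi-E\Phi|\le\eta d$ with overwhelming probability.

\emph{Uniformity and the maximum.} For $0<\varepsilon<1$, cover $\cA\cap\{\|u\|\le Mr\}$ by at most $(3M/\varepsilon)^m$ balls of radius $\varepsilon r$. Apply Lemma \ref{lem:incr}(c) to the doubled balls, with $x=2m\log(3M/\varepsilon)$. With probability at least $1-e^{-m}$, all $u,v$ in this set with $\|u-v\|\le\varepsilon r$ satisfy
\[
|\bar L(u)-\bar L(v)|\le d\bigl\{C\varepsilon^H\sqrt{\log(3M/\varepsilon)}+o(1)\bigr\}\le\eta d ,
\]
once $\varepsilon$ is fixed small enough. It therefore suffices to treat a fixed finite grid of values of $a$. Taking $\lambda=1$ proves the first claim.

A cap of radius $\varepsilon r$ has probability at least $(\varepsilon/3M)^m$ on each sphere. Hence
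\[
0\le\max_\sigma L(u_0+ra\sigma)-\Phi/\lambda\le\eta d+m\log(3M/\varepsilon)/\lambda .
\]
A large fixed $\lambda$, together with \eqref{eq:mean} and Lemma \ref{lem:gauss}(b), proves the second claim. In both claims we obtain a fixed multiple of $\eta$, which is enough.
\end{proof}

Put $\Psi(t)=\log t-t^{2H}/4+(1-\log2)/2$. Its unique maximizer is $t_*=(2/H)^{1/(2H)}$, and $t_*^2=2B_H$. Let $\cV_m=2\pi^{m/2}r^m/\Gamma(m/2)$, so that Lebesgue measure on $\cA$ is $du=\cV_ma^{m-1}da\,d\sigma$.

\begin{lemma}
\label{lem:int}
For every $\eta>0$ there is $c_\eta>0$ such that, with overwhelming probability,
\[
\int_{\cA\cap\{|t-t_*|>\eta\}}(1+t^2)e^{L(u)}du\le\cV_me^{d\{\Psi(t_*)-2c_\eta\}},
\]
and, if $0\in\cA$,
\[
\int_{\cA\cap\{t\le2t_*\}}e^{L(u)}du\ge\cV_me^{d\{\Psi(t_*)-c_\eta\}} .
\]
\end{lemma}
\begin{proof}
Since $a\,da=t\,dt$, we have $a^{m-1}da\le t^{m-1}dt$. Apply Lemma \ref{lem:loc} to the span of $\cA$, with $x=2d$. For $t\ge1$ we have $ng(rt)\ge dt^\alpha/K$, so $L\le Cd-cdt^\alpha$. For a large fixed $M$, the region $t>M$ therefore contributes at most $\cV_me^{d\{\Psi(t_*)-1\}}$.

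For $t\le M$ and any fixed $\eta'>0$, Lemmas \ref{lem:sphere} and \ref{lem:gauss}(a) bound the spherical average of $e^L$ by $\exp[d\{\Psi(t)-\log t+\eta'\}]$. The first claim follows because $m/d\to1$ and $t_*$ is the unique maximizer of $\Psi$.

If $0\in\cA$, then $a=t$. The continuous function $\log t+F(t^H)-t^{2H}/2$ equals $\Psi(t_*)$ at $t_*$, by the equality in Lemma \ref{lem:gauss}(a). Integrating the lower bound of Lemma \ref{lem:sphere} over a short interval around $t_*$ gives the second claim.
\end{proof}

\subsection{Lemma \ref{lem:simplex}: From posterior draws to estimators}
The next lemma combines two familiar ideas. The truth is exchangeable with draws from the posterior, and many equidistant points cannot fit in a small ball.

\begin{lemma}
\label{lem:simplex}
For each $n$ let $V,V'$ be random vectors that are i.i.d.\ given a $\sigma$-field $\cG$, and suppose $\|V-V'\|^2\pto2B$. Then $P(\|V-A\|^2\le B-\eta)\to0$ for any $\cG$-measurable $A$ and any $\eta>0$. If also $E(\|V-V'\|^2|\cG,V)\pto2B$, then $\|V-E(V|\cG)\|^2\pto B$.
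\end{lemma}
\begin{proof}
Fix $N>B/\eta$, and take conditionally independent copies $V^1,\dots,V^N$. We have
\[
N\sum_k\|V^k-A\|^2\ge\sum_{k<l}\|V^k-V^l\|^2\pto N(N-1)B>N^2(B-\eta).
\]
So the probability that $\|V^k-A\|^2\le B-\eta$ for all $k$ tends to zero. By Jensen's inequality this probability is at least $P(\|V-A\|^2\le B-\eta)^N$.

For $A=E(V|\cG)$,
\[
E(\|V-V'\|^2|\cG,V)=\|V-A\|^2+E(\|V'-A\|^2|\cG).
\]
Each term on the right is at least $B-o_p(1)$ by the first part, and their sum tends to $2B$.
\end{proof}

\subsection{Proof of Theorem \ref{thm:flat}}
Take $d=p$ and $\cA=\R^p$. Let $V=(X^TX)^{-1}X^T\epsilon/r$, let $e=\epsilon-rXV$ be the least squares residual, and let $\cG$ be generated by $(X,e)$. Given $\cG$, the density of $V$ at $v$ is proportional to $\prod_if(e_i+rX_i^Tv)$. Let $V'$ be a conditionally independent copy. Given $(X,\epsilon)$, the vector $u=r(V-V')$ then has density proportional to $e^{L(u)}$. By Lemma \ref{lem:int}, both hypotheses of Lemma \ref{lem:simplex} hold with $B=B_H$.

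An equivariant estimator satisfies $\hat\beta-\beta^0=rV+\hat\beta(X,e)$. Also $\hat\beta^P-\beta^0=E(u|X,\epsilon)=r\{V-E(V|\cG)\}$. This proves the lower bound and the limit for $\hat\beta^P$.

Let $t=\|\hat\beta^{ML}-\beta^0\|/r$. As $\max L\ge L(0)=0$, Lemma \ref{lem:loc} with $x=p$ gives $t\le M$ with probability tending to one, for a constant $M>\cE^{1/H}$. Compare the spheres of radii $rt$ and $r\cE^{1/H}$ by Lemma \ref{lem:sphere}. This gives
\begin{equation}
\label{eq:square}
\cE t^H-t^{2H}/2\ge\cE^2/2-o_p(1).
\end{equation}
Hence $(t^H-\cE)^2\pto0$, and $t^2\pto R_HB_H$. \qed

\subsection{Proof of Theorem \ref{thm:bayes}}
Take $d=\phi$ and put $\gamma=\phi/n$. By (P2), both $\gamma$ and $r$ tend to zero and are $n^{-o(1)}$.

\emph{Typical coefficients.} Let $S$ be the set of coordinates drawn from the wide prior component. Write $\beta_S$ for $\beta$ with the other coordinates set to zero, and $\R^S$ for the space of such vectors. Let $N_\tau=\#\{j\in S:|\beta_j|\le\tau\phi^{-1/2}\}$. Let $\cT$ be the set of pairs $(S,\beta)$ with
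\[
\|\beta_{S^c}\|^2\le2n^{1-\xi},\qquad\|\beta_S\|^2\le2,\qquad
\sup_{\tau>0}|N_\tau-\phi P(|Z|\le\tau)|\le n^{2/3}.
\]
The Dvoretzky--Kiefer--Wolfowitz inequality and chi-squared tail bounds show that $\cT^c$ has prior probability at most $e^{-n^c}$. On $\cT$ we have $||S|-\phi|\le n^{2/3}$ and
\begin{equation}
\label{eq:count}
c\min(\tau,1)\phi\le N_\tau\le C\tau\phi\qquad\text{for all }\tau\ge n^{-1/4}.
\end{equation}

Condition on the true pair $(S_0,\beta^0)\in\cT$, and put $\beta^\circ=\beta^0_{S_0}$. All bounds below are uniform in this pair. With probability at least $1-e^{-n/2}$, the operator norm of $X$ is at most $3\sqrt n$. Then \eqref{eq:rho} gives $|L(u)-L(v)|\le Cn\|u-v\|^\alpha$ for all $u,v$. In particular,
\begin{equation}
\label{eq:spike}
L(u)=L(v)+o(\phi)\qquad\text{uniformly over }\|u-v\|^2\le Cn^{1-\xi}.
\end{equation}

\emph{The normalizing constant.} The posterior of $(S,\beta)$ is the prior multiplied by $e^{L(\beta-\beta^0)}$ and normalized. Put $u=\beta_S-\beta^\circ$, which ranges over $\cA_S=\R^S-\beta^\circ$. Where $\|\beta_{S^c}\|^2\le2n^{1-\xi}$, \eqref{eq:spike} gives $L(\beta-\beta^0)=L(u)+o(\phi)$. For $\|u\|=o(1)$, the prior density of $(S,u)$ is $D_Se^{o(\phi)}/\cV_{|S|}$, where
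\[
D_S=\Bigl(\frac\phi p\Bigr)^{|S|}\Bigl(1-\frac\phi p\Bigr)^{p-|S|}\Bigl(\frac\phi{2\pi}\Bigr)^{|S|/2}e^{-\phi\|\beta^\circ\|^2/2}\,\cV_{|S|}.
\]
By Stirling's formula, $(\phi/2\pi)^{m/2}\cV_m=(er^2\phi/m)^{m/2}e^{O(\log m)}$. So for $||S|-\phi|\le n^{2/3}$,
\[
\log D_S=\log D_{S_0}+o(\phi),\qquad|\log D_{S_0}|\le C\phi\log(1/\gamma).
\]
Fix $\eta>0$. Since $0\in\cA_{S_0}$, Lemma \ref{lem:int} shows that, with overwhelming probability, the normalizing constant is at least
\begin{equation}
\label{eq:denom}
D_{S_0}e^{\phi\{\Psi(t_*)-c_\eta-o(1)\}}\ge e^{-C\phi\log(1/\gamma)}.
\end{equation}

\emph{Pairs in $\cT$ with $\|u\|>\gamma^{1/3}$.} There are at most $e^{C\phi\log(1/\gamma)}$ sets with $|S|\le2\phi$. Apply Lemma \ref{lem:loc} to each $\R^{S\cup S_0}$, with $x$ a large multiple of $\phi\log(1/\gamma)$, which is $o(n)$. With overwhelming probability, all these pairs satisfy
\[
L(u)\le C\phi\log(1/\gamma)-cn\gamma^{2H/3}\le-c\phi\gamma^{-1/3}.
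\]
By \eqref{eq:denom}, their posterior probability is at most $e^{-\phi}$.

\emph{Pairs in $\cT$ with $\|u\|\le\gamma^{1/3}$.} Let $\tau=\gamma^{2/9}$. An index in the symmetric difference $S\triangle S_0$ is either counted in $N_\tau$ for one of the two pairs, or has $|u_j|>\tau\phi^{-1/2}$. Hence
\[
|S\triangle S_0|\le C\tau\phi+\phi\|u\|^2/\tau^2\le C\gamma^{2/9}\phi .
\]
Only $\exp\{C\gamma^{2/9}\phi\log(1/\gamma)\}=e^{o(\phi)}$ sets $S$ qualify, so Lemma \ref{lem:int} applies to all their subspaces $\cA_S$ at once. The pairs with $|\|u\|/r-t_*|>\eta$ have unnormalized mass at most $D_{S_0}e^{\phi\{\Psi(t_*)-2c_\eta+o(1)\}}$. By \eqref{eq:denom}, their posterior probability is at most $e^{-c\phi}$.

\emph{Conclusion.} Remove the conditioning, and let $(S',\beta')$ be a draw from the posterior. Its marginal distribution is the prior, so it lies outside $\cT$ with probability at most $e^{-n^c}$. Since $n^{1-\xi}=o(r^2)$, we have shown that
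\[
P\bigl(|\|\beta'-\beta^0\|/r-t_*|>2\eta\bigr)\le e^{-n^c}
\]
for large $n$. Also $E\|\beta^0\|^4=O(1)$ and $r=n^{-o(1)}$. By the Cauchy--Schwarz inequality, $\|\beta'-\beta^0\|^2/r^2\to2B_H$ in $L^1$. Apply Lemma \ref{lem:simplex} with $V=\beta^0/r$ and with $\cG$ generated by $(X,Y)$. Finally, $E\|\hat\beta^*-\beta^0\|^2=\frac12E\|\beta'-\beta^0\|^2$. \qed

\subsection{Proof of Theorem \ref{thm:map}}
We keep the notation of the last proof, condition on $(S_0,\beta^0)\in\cT$, and write $\hat\beta=\hat\beta^{MAP}$. Inequalities involving the data hold with probability tending to one.

\emph{The penalty.} Put $\Lambda=\log\{(p-\phi)n^{\xi/2}\phi^{-3/2}\}$. By (P2), $\Lambda\sim\frac12(\xi-1)\log n$. Up to a constant, minus the log prior density of one coordinate is
\[
\pen(b)=-\log\frac{e^{-n^\xi b^2/2}+e^{-\Lambda-\phi b^2/2}}{1+e^{-\Lambda}} .
\]
We have $\pen(0)=0$ and, uniformly in $b$,
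\begin{equation}
\label{eq:pen}
\tfrac12\min(n^\xi b^2/2,\Lambda)\le\pen(b)\le\Lambda+\phi b^2/2+o(1).
\end{equation}
For the lower bound, drop $\phi b^2/2$ from the formula. What remains is an increasing concave function of $n^\xi b^2/2$, equal to $0$ at $0$ and at least $\Lambda-\log2$ at $\Lambda$. The upper bound is an equality for $|b|\ge r^{2/3}\phi^{-1/2}$, since there $(n^\xi-\phi)b^2/2-\Lambda\to\infty$ uniformly. The mode maximizes
\[
\cO(\beta)=L(\beta-\beta^0)-\sum_j\pen(\beta_j)+|S_0|\Lambda+\phi\|\beta^\circ\|^2/2 .
\]

\emph{Two competitors.} First take $\beta^\circ+u$, where $u$ maximizes $L$ on the sphere of radius $r\cE^{1/H}$ in $\R^{S_0}$. Lemma \ref{lem:sphere}, \eqref{eq:spike} and \eqref{eq:pen} give
\begin{equation}
\label{eq:low1}
\cO(\hat\beta)\ge\phi\{\cE^2/2-o_p(1)\}>0 .
\end{equation}
Next, for a nonrandom $\tau\in[r^{2/3},1]$, set to zero the entries of $\beta^\circ$ that are at most $\tau\phi^{-1/2}$ in absolute value. By \eqref{eq:count}, this removes at least $c\tau\phi$ entries, and the change $u$ has $\|u\|^2\le C\tau^3$. Lemma \ref{lem:incr} and Chebyshev's inequality give $L(u)\ge-Cn\tau^{3H}$. Since $n\tau^{3H}\ge\phi/K$,
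\begin{equation}
\label{eq:low2}
\cO(\hat\beta)\ge c\phi\Lambda\tau-Cn\tau^{3H}.
\end{equation}

\emph{An upper bound at the mode.} The inequality $\cO(\hat\beta)\ge\cO(0)$ and \eqref{eq:rho} give $\sum_j\pen(\hat\beta_j)\le\sum_i\rho(Y_i)+Cn\le Cn$. Let $\hat S=\{j:n^\xi\hat\beta_j^2/2>\Lambda\}$. By \eqref{eq:pen}, $|\hat S|\le Cn/\Lambda$ and $\|\hat\beta_{\hat S^c}\|^2\le Cn^{1-\xi}$. Put
\[
\hat u=\hat\beta_{\hat S}-\beta^\circ,\qquad k=|\hat S\setminus S_0|,\qquad
\hat\tau=\bigl[\min\{1,\max(\|\hat u\|,r)\}\bigr]^{2/3}.
\]
Then $\|\hat\beta-\beta^0\|=\|\hat u\|+o(r)$ and $L(\hat\beta-\beta^0)=L(\hat u)+o(\phi)$. We claim that
\begin{equation}
\label{eq:up1}
\cO(\hat\beta)\le L(\hat u)-k\Lambda/2+C\phi\Lambda\hat\tau+o(\phi).
\end{equation}
Each index in $\hat S\setminus S_0$ has penalty at least $\Lambda/2$, which settles the case $\hat\tau=1$. Otherwise $\|\hat\beta-\beta^\circ\|\le2\hat\tau^{3/2}$. Let $J=\{j\in S_0:|\hat\beta_j|<\hat\tau\phi^{-1/2}\}$. Then
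\[
|J|\le N_{2\hat\tau}+\phi\|\hat\beta-\beta^\circ\|^2/\hat\tau^2\le C\phi\hat\tau,\qquad
\sum_{j\in S_0\setminus J}\hat\beta_j^2\ge\|\beta^\circ\|^2-C\hat\tau .
\]
On $S_0\setminus J$ the upper bound in \eqref{eq:pen} is an equality, and \eqref{eq:up1} follows.

Apply Lemma \ref{lem:loc} to $\R^{S_0\cup A}$ for each $A\subset S_0^c$ with $|A|\le Cn/\Lambda$. Take $x=2\phi+|A|\log(p/\phi)$, which is $o(n)$ by (P2). The exceptional probabilities sum to at most $Ce^{-2\phi}(1+\phi/p)^p\le Ce^{-\phi}$. We have $\log(p/\phi)=o(\Lambda)$ and $g(\|\hat u\|)\ge\hat\tau^{3H}-r^{2H}$. So \eqref{eq:low1} and \eqref{eq:up1} yield
\begin{equation}
\label{eq:up2}
0<\cO(\hat\beta)\le C\phi(1+\Lambda\hat\tau)-k\Lambda/4-cn\hat\tau^{3H}.
\end{equation}
In particular $\hat\tau^{3H}\le C\phi\Lambda/n$. This proves consistency when $\phi=o(n/\log n)$.

\emph{Part (i).} Here $\Lambda r^{2/3}\to0$. With $z=\hat\tau/r^{2/3}$, \eqref{eq:up2} gives
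\[
cz^{3H}+k\Lambda/(4\phi)\le C+o(1)z .
\]
Since $3H>1$, we get $\|\hat u\|\le Mr$ for a constant $M$, and $k\le C\phi/\Lambda$. The number of sets $A$ of size at most $C\phi/\Lambda$ is at most $\exp\{C(\phi/\Lambda)\log(p\Lambda/\phi)\}=e^{o(\phi)}$. Their spaces $\R^{S_0\cup A}$ are admissible, so Lemma \ref{lem:sphere} applies to all of them. Together with \eqref{eq:low1} and \eqref{eq:up1}, it gives \eqref{eq:square} for $t=\|\hat u\|/r$. Thus $t^2\pto R_HB_H$.

\emph{Parts (ii) and (iii).} Here $\Lambda r^{2/3}\to\infty$. Put $\tau_*=\{\min(1,\phi\Lambda/n)\}^{1/(3H-1)}$. Then
\[
n\tau_*^{3H}\le\phi\Lambda\tau_*,\qquad\tau_*/r^{2/3}\to\infty,\qquad\Lambda\tau_*\to\infty .
\]
Taking $\tau$ to be a small fixed multiple of $\tau_*$ in \eqref{eq:low2} gives $\cO(\hat\beta)\ge c\phi\Lambda\tau_*$. By \eqref{eq:up2}, $\hat\tau\ge c\tau_*$, and hence $\|\hat u\|^2\ge c\tau_*^3$. This proves (iii) and the lower bound in (ii). As $\Lambda\hat\tau\to\infty$, \eqref{eq:up2} also gives $\hat\tau^{3H-1}\le C\phi\Lambda/n$, which is the upper bound in (ii).

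Finally, if $\phi\log n/n$ does not tend to zero, (iii) applies along a subsequence, and the mode is not consistent. \qed

\end{document}
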